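\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\OSF}{\mathrm{OSF}}
\newcommand{\LDS}{\mathrm{LDS}}

\begin{document}

\title{Spectral Distillation: A Short Proof from One Eigenvalue Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much learning theory does the guarantee for nonlinear-to-LDS distillation need?
Galanti, Shah, Fortgang and Hazan bound the prediction error of a distilled linear
dynamical system (LDS) by a learning term plus a distillation term
$\lambda_{\max}(F)^2e^{-2k/\log T}$. Their proof composes the main theorems of two earlier
papers. We give a short, self-contained proof that uses neither. One elementary estimate on
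the eigenvalues of the Hilbert matrix bounds the distillation residual from above and the
mixing matrix $F$ from below. It follows that the distillation term alone dominates the
error, at every time step and for every bounded signal. It also follows that this term is
asymptotically large, so we add a variant in which the error can be small. Modes of maximal
volume remove the factor $\lambda_{\max}(F)$, and a pigeonhole argument controls the learning
error.
\end{abstract}

\section{Introduction}

Convolutional predictors with fixed filters are easy to train, and recurrent predictors are
cheap to run. Galanti, Shah, Fortgang and Hazan \cite{galanti} combine these advantages. They
train a predictor with $k$ filters by Observation Spectral Filtering (OSF) \cite{dogariu}, and
convert it to an LDS with $h$ modes by SpectraLDS \cite{shah}. Their main result
\cite[Theorem~3.1]{galanti} concerns a bounded, $1$-Lipschitz nonlinear system with an
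observable discretized lifting. For $k=\Theta(\log^2T)$ and $k\le h\le4k$, it states that with
probability at least $1-\delta$,
\begin{equation}
\frac1T\sum_{t=1}^T\|y_t-\hat y_t^{\LDS}\|^2
\le
\widetilde O\!\left(
\frac{Q_\star^2\log(Q_\star)\log^7T}{\sqrt T}
+\lambda_{\max}(F)^2\exp\!\left(-\frac{2k}{\log T}\right)\right).
\label{eq:target}
\end{equation}
Here $Q_\star\ge1$ is the Luenberger complexity, $\lambda_{\max}(F)$ is the operator norm of
the SpectraLDS mixing matrix, and $\widetilde O$ hides logarithms and problem-dependent
constants.

The known proof imports one theorem for each term. The first rests on discretization, pole
placement, spectral approximation of an observer, and a regret analysis. The second rests on
the approximation theory of spectral filters. It is natural to wonder:
\emph{can \eqref{eq:target} be proved directly?}

It can, in about a page. SpectraLDS writes the filter matrix as $\Phi=F(V-E)$, where the rows
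of $V$ are geometric sequences and the residual $E$ is tiny. The same estimate that makes $E$
tiny produces a direction on which $V$ is tiny but $\Phi$ is not. Hence $F$ is huge, so much so
that the second term of \eqref{eq:target} exceeds any error the predictor can make.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A direct proof of the full theorem.}
We prove \eqref{eq:target} for the same algorithm, including control inputs
(Theorem~\ref{thm:main}). The bound holds at each time step, with probability one, and without
its first term. The proof uses linear algebra, Legendre polynomials and one integral. It needs
no lifting, observer or regret bound.

\item \textbf{The size of the distillation term.}
In the range of Theorem~\ref{thm:main}, $\lambda_{\max}(F)e^{-k/\log T}=\Omega(T^3)$ for every
sampling distribution of the modes. Thus \eqref{eq:target} is true, but does not certify a
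small error.

\item \textbf{A guarantee without $\lambda_{\max}(F)$.}
A deterministic choice of $h=k$ modes gives squared distillation error $O(e^{-2k/\log T})$. For
the autonomous lifting of \cite{galanti} at scale $\varepsilon$, autoregressive order
$O(Q_\star)$ gives learning error $O(Q_\star/T+\varepsilon^2)$ (Theorem~\ref{thm:small}). This
result is a complement and is not used to prove \eqref{eq:target}.
\end{itemize}

\subsection{Related Work}

\paragraph{Spectral filtering and distillation.}
Hazan, Singh and Zhang \cite{hazan} discovered that a few Hankel eigenvectors approximate all
geometric sequences. We reprove this fact with the rate we need. OSF and the observer analysis
are due to Dogariu, Brahmbhatt and Hazan \cite{dogariu}. The pseudoinverse construction, and
the bound on its filter error in terms of $\lambda_{\max}(F)$, are due to Shah, Fortgang,
Druchyna and Hazan \cite{shah}. Passing from filter error to prediction error by H\"older's
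inequality follows \cite{galanti}.

\paragraph{Eigenvalues of the Hilbert matrix.}
Our eigenvalue estimate is a weak form of a bound of Beckermann and Townsend
\cite[Eq.~(4.8)]{bt}, and its proof uses their displacement-structure argument. In place of
Zolotarev's extremal rational function we use geometrically spaced zeros, an idea of Newman
\cite{newman}. This avoids elliptic functions.

\paragraph{Conditioning of real diagonal recurrences.}
Real diagonal models are known to need exponentially large weights for some impulse responses
\cite{gupta,ranmilo}. The authors of \cite{shah} also warn that $\lambda_{\max}(F)$ can be
exponentially large when $h\sim k$. What we add is that it always outgrows $e^{k/\log T}$ in the
present regime, and that this proves \eqref{eq:target}. Our deterministic modes use the
classical maximal-volume principle \cite{goreinov}, familiar in online learning from
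barycentric spanners \cite{awerbuch}.

\section{Background}

We fix notation for the filters and for the two stages, with the normalization of
\cite{galanti}. The horizon and the filter length are both $T\ge2$. Norms are Euclidean or
operator norms, $\dagger$ is the Moore--Penrose pseudoinverse, and $c$ is an absolute constant
that may change between occurrences.

\subsection{Spectral filtering}

Let $\mu(\alpha)=(1,\alpha,\dots,\alpha^{T-1})$, and let
\[
Z=\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha,
\qquad
Z_{\ell m}=\frac1{\ell+m-1},
\]
be the $T\times T$ Hilbert matrix. Its eigenvalues are $\sigma_1\ge\dots\ge\sigma_T>0$, with
orthonormal eigenvectors $\phi_j^+$, the positive filters. The negative filters are
$\phi_j^-(\ell)=(-1)^{\ell-1}\phi_j^+(\ell)$. For even $k$, the matrix $\Phi\in\R^{k\times T}$
has as rows the first $k/2$ filters of each sign, so $\|\Phi\|\le\sqrt2$. The weight $\omega_j$
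of row $j$ is the fourth root of the associated eigenvalue.

\subsection{Observation Spectral Filtering}

The inputs $u_t\in\R^{d_u}$ and outputs $y_t\in\R^{d_y}$ are zero for $t\le0$. Given an
autoregressive order $n$ and a filter bank $\Psi\in\R^{k\times T}$, set
\begin{equation}
\hat y_t(\Psi)=\sum_{i=1}^n\bigl(J_iu_{t-i}+P_iy_{t-i}\bigr)
+\sum_{j=1}^k\omega_j\sum_{\ell=1}^T\Psi(j,\ell)\bigl(M_ju_{t-\ell}+N_jy_{t-\ell}\bigr).
\label{eq:predictor}
\end{equation}
OSF predicts $\hat y_t^{\OSF}=\hat y_t(\Phi)$ and learns the \emph{readout} $(J,M,P,N)$ over a
bounded convex set. As in \cite{galanti}, the bound enters as a constant $D$. We call the
readout \emph{$D$-bounded} if all of $J_i$, $P_i$, $\omega_jM_j$, $\omega_jN_j$ have norm at
most $D$. It may vary with $t$, so both online and batch training are covered.

\subsection{Spectral-to-LDS distillation}
\label{sec:distill}

SpectraLDS \cite[Algorithm~2]{shah} draws $h\ge k$ independent modes $\alpha_i\in[-1,1]$ from
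an atomless distribution. Let $V\in\R^{h\times T}$ have rows $\mu(\alpha_i)$. The algorithm
regresses these rows on the filters and inverts the coefficients:
\[
G=V\Phi^\dagger,\qquad F=G^\dagger,\qquad \lambda_{\max}(F)=\|F\|.
\]
It can also be run \emph{sign by sign}: fit $h/2$ modes in $[0,1]$ with the positive filters,
and reuse the coefficients for the reflected modes and the negative filters. Then $G$ and $F$
are block diagonal. We use only two properties, common to both versions.
\begin{enumerate}
\item[(P1)] Row $i$ of $G\Phi$ is the orthogonal projection of $\mu(\alpha_i)$ onto a subspace
containing the first $k/2$ filters with the sign of $\alpha_i$.
\item[(P2)] With probability one, $FG\Phi=\Phi$.
\end{enumerate}
The first is the definition of least squares. For the second, let $\mathcal U$ be the row space
of $\Phi$. For $w\neq0$, the polynomial $\langle w,\mu(\alpha)\rangle$ has finitely many roots.
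So, almost surely, each new mode lowers the dimension of the subspace of $\mathcal U$
orthogonal to the responses drawn so far, until that subspace is zero. Since $h\ge k$, the
matrix $V$ is injective on $\mathcal U=\operatorname{range}\Phi^\dagger$. Hence
$\ker G=\ker\Phi^\dagger=(\operatorname{range}\Phi)^\perp$, and $FG$ is the orthogonal
projection onto $\operatorname{range}\Phi$. In the sign-by-sign version, apply this to each
block.

\section{Nonlinear-to-LDS Distillation}

Algorithm~\ref{alg:main} is the pipeline of \cite{galanti} in this notation. Unrolling its
recurrences gives the exact identity $\hat y_t^{\LDS}=\hat y_t(FV)$ for $t\le T$.

\begin{algorithm}[H]
\caption{Train, then distill \cite{galanti}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Learn.} Obtain a readout $(J,M,P,N)$ from OSF.
\STATE \textbf{Distill.} Obtain modes $\alpha_1,\dots,\alpha_h$ and a matrix $F$ from SpectraLDS.
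\STATE \textbf{Recur.} Starting from $z^{(i)}_1=0$, update
$z^{(i)}_{t+1}=\alpha_iz^{(i)}_t+(u_t,y_t)$. Store the last $n$ pairs $(u_t,y_t)$.
\STATE \textbf{Predict.} Output
$\hat y_t^{\LDS}=\sum_{i\le n}(J_iu_{t-i}+P_iy_{t-i})
+\sum_{j\le k}\sum_{i\le h}\omega_jF(j,i)\,[\,M_j\ \ N_j\,]\,z_t^{(i)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nonlinear-to-LDS distillation]
\label{thm:main}
Let $40\log^2T\le k\le T$, $k\le h\le4k$ and $n\ge0$. Suppose that $\|u_t\|,\|y_t\|\le R$ for
all $t$ and that the readout is $D$-bounded. With probability one,
Algorithm~\ref{alg:main} satisfies, for every $t\le T$,
\begin{equation}
\|y_t-\hat y_t^{\LDS}\|\le c\,(1+D)R\,\lambda_{\max}(F)\exp\!\left(-\frac{k}{\log T}\right).
\label{eq:main}
\end{equation}
In particular, \eqref{eq:target} holds. The predictor has $(h+n)(d_u+d_y)$ state variables. For
a fixed readout, a state update and each output coordinate cost $O((h+n)(d_u+d_y))$ operations.
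\end{theorem}

The number $40$ makes explicit the constant in the setting $k=\Theta(\log^2T)$. Neither it nor
$c$ is optimized. The Lipschitz and lifting hypotheses of \cite{galanti} are not needed. The
proof, in Appendix~\ref{app:main}, also yields
\begin{equation}
\|\hat y_t^{\OSF}-\hat y_t^{\LDS}\|\le cDR\,\lambda_{\max}(F)\,e^{-k/\log T}
\qquad\text{and}\qquad
\lambda_{\max}(F)\,e^{-k/\log T}\ge T^3/c .
\label{eq:two}
\end{equation}
The first inequality is the distillation estimate of \cite{galanti}. The second explains why no
learning term is required. It is an asymptotic statement about the exact pseudoinverse, and
does not contradict the experiments of \cite{galanti,shah}.

To certify a small error, one must bound the learning error and eliminate $\lambda_{\max}(F)$.
The next theorem does both. Appendix~\ref{app:small} recalls the lifting and $Q_\star$, and
gives the proof.

\begin{theorem}[Learning and distillation without $\lambda_{\max}(F)$]
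\label{thm:small}
Let $40\log^2T\le k\le T$ and $\|u_t\|,\|y_t\|\le R$.
\begin{enumerate}
\item[(a)] Suppose that $x_{t+1}=f(x_t)$ and $y_t=g(x_t)$, where $f$ and $g$ are $1$-Lipschitz,
and that the system has an observable discretized lifting at scale $\varepsilon$. If
$n\ge2d_y(Q_\star+1)$, then some fixed $1$-bounded readout with $M=N=0$ has average squared
error at most $8d_y(Q_\star+1)R^2/T+4\varepsilon^2$.
\item[(b)] There are $h=k$ modes, depending only on $T$ and $k$, for which sign-by-sign
distillation gives $\|\hat y_t^{\OSF}-\hat y_t^{\LDS}\|\le cDR\,e^{-k/\log T}$ for all $t\le T$,
whenever $\|M_j\|,\|N_j\|\le D$ for all $j$.
\end{enumerate}
\end{theorem}

In the setting of (a), train by least squares over readouts whose matrices have norm at most
$D$, where $D\ge1$, and distill with the modes of (b). Then
\[
\frac1T\sum_{t=1}^T\|y_t-\hat y_t^{\LDS}\|^2
\le\frac{16d_y(Q_\star+1)R^2}{T}+8\varepsilon^2+cD^2R^2\exp\!\left(-\frac{2k}{\log T}\right).
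\]
An online learner pays, in addition, twice its average regret. For sampled modes, the first
inequality of \eqref{eq:two} takes the place of (b) and gives a learning-plus-distillation
decomposition as in \cite{galanti}.

\section{Conclusion}

The guarantee \eqref{eq:target} follows from the eigenvalue decay of the Hilbert matrix and a
dimension count. The same argument bears on a question raised in \cite{galanti}, whether a
better distribution of modes can control $\lambda_{\max}(F)$. For $h\le4k$, none can make the
second term of \eqref{eq:target} asymptotically small. A good choice of modes can nevertheless
remove $\lambda_{\max}(F)$ from the bound, because the large rows of $F$ then belong to filters
of small weight. All our results concern one-step prediction in exact arithmetic. Finite
precision and closed-loop rollout are left open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
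\label{app:main}

Steps 1 and 2 show that geometric responses lie very close to the span of the leading filters.
Step 3 uses this twice, once on the residual and once on $F$. Step 4 bounds the predictions.
Write $\Lambda=\log T$ and $\tau_s=\sum_{j>s}\sigma_j$.

\paragraph{Step 1: Eigenvalue decay.}
We claim that
\begin{equation}
\tau_s\le c\,T e^{-9s/\Lambda}\qquad\text{for }\Lambda^2\le s\le T.
\label{eq:decay}
\end{equation}
With $a_\ell=\ell-\frac12$ we have $Z_{\ell m}=1/(a_\ell+a_m)$. For any $b>0$,
\[
\frac1{a+a'}=\frac{2b}{(a+b)(a'+b)}+\frac{a-b}{a+b}\cdot\frac1{a+a'}\cdot\frac{a'-b}{a'+b}.
\]
The first term on the right has rank one. Applying the identity with $b_1,\dots,b_s$ in turn
gives
\[
Z=Z_0+\Gamma Z\Gamma,\qquad\operatorname{rank}Z_0\le s,\qquad
\Gamma=\operatorname{diag}\Bigl(\prod_{i=1}^s\frac{a_\ell-b_i}{a_\ell+b_i}\Bigr)_{\ell\le T}.
\]
By the min-max principle, $\sigma_{s+j}$ is at most the $j$th largest eigenvalue of the
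positive semidefinite matrix $\Gamma Z\Gamma$. Therefore
$\tau_s\le\operatorname{tr}(\Gamma Z\Gamma)\le T\|\Gamma\|^2$.

Each factor of $\Gamma_{\ell\ell}$ has modulus $\exp(-\gamma(|\log a_\ell-\log b_i|))$, where
\[
\gamma(v)=\log\frac{1+e^{-v}}{1-e^{-v}}=\sum_{j\text{ odd}}\frac{2e^{-jv}}{j}
\quad\text{is positive and decreasing, and}\quad
\int_0^\infty\gamma=\sum_{j\text{ odd}}\frac2{j^2}=\frac{\pi^2}4 .
\]
Put $W=\sqrt\Lambda$. Cut $[-1-W,\Lambda+W)$ into $s$ intervals of length
$\Delta=(W+1)^2/s$, and take their left endpoints as the points $\log b_i$. Since
$\log a_\ell\in[-1,\Lambda)$, the grid has a point in each of the $\lfloor W/\Delta\rfloor$
consecutive half-open intervals of length $\Delta$ on either side of $\log a_\ell$. Hence
\[
-\log|\Gamma_{\ell\ell}|
\ge2\sum_{i=1}^{\lfloor W/\Delta\rfloor}\gamma(i\Delta)
\ge\frac2\Delta\int_\Delta^W\gamma
=\Bigl(\frac{\pi^2}2-o(1)\Bigr)\frac s\Lambda
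\qquad(T\to\infty).
\]
The $o(1)$ is uniform, because $W\to\infty$ and $\Delta\le(W+1)^2/\Lambda^2\to0$. As
$\pi^2>9$, this gives \eqref{eq:decay} for all large $T$. The finitely many remaining pairs
$(s,T)$ are absorbed into $c$.

\paragraph{Step 2: Approximation of geometric responses.}
Let $p_j(\alpha)=\langle\phi_j^+,\mu(\alpha)\rangle$. This polynomial has degree less than $T$,
and $\int_0^1p_j^2=\sigma_j$. The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ is
bounded there by $\sqrt{2i+1}$. Expanding $p_j$ in this basis and using Cauchy--Schwarz gives
$p_j(\alpha)^2\le\sigma_j\sum_{i=0}^{T-1}(2i+1)=T^2\sigma_j$. So for $\alpha\in[0,1]$,
\begin{equation}
\operatorname{dist}\bigl(\mu(\pm\alpha),\operatorname{span}\{\phi_1^\pm,\dots,\phi_s^\pm\}\bigr)^2
=\sum_{j>s}p_j(\alpha)^2\le T^2\tau_s ,
\label{eq:uniform}
\end{equation}
where the same sign is taken throughout.

\paragraph{Step 3: The residual is small and $F$ is large.}
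Take $s=\lceil k/4\rceil-1$ and $\eta=T\sqrt{h\tau_s}$. We have $s\ge k/4-1\ge\Lambda^2$,
$h\le4T$ and $e^{-k/(8\Lambda)}\le T^{-5}$. Thus \eqref{eq:decay} gives
\begin{equation}
\eta\le c\,T^2e^{-9k/(8\Lambda)}\le c\,T^{-3}e^{-k/\Lambda}.
\label{eq:eta}
\end{equation}
Let $E=V-G\Phi$. By (P1) and \eqref{eq:uniform}, each of its $h$ rows has norm at most
$T\sqrt{\tau_s}$, so $\|E\|\le\eta$. By (P2), $\Phi=F(V-E)$, and therefore
\begin{equation}
\|FV-\Phi\|\le\eta\|F\|.
\label{eq:upper}
\end{equation}
Since $2s<k/2$, the span of $\phi_1^+,\dots,\phi_{k/2}^+$ contains a unit vector $w$ orthogonal
to the $2s$ vectors $\phi_1^\pm,\dots,\phi_s^\pm$. Then $\|\Phi w\|\ge1$, while
\eqref{eq:uniform} gives $\|Vw\|\le\eta$. Therefore
\begin{equation}
1\le\|F(V-E)w\|\le2\eta\|F\|.
\label{eq:lower}
\end{equation}

\paragraph{Step 4: From filters to predictions.}
Each row of a matrix $\Psi\in\R^{k\times T}$ has $\ell_1$ norm at most $\sqrt T\|\Psi\|$, and
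fewer than $T$ past samples are nonzero. As $k\le T$, formula \eqref{eq:predictor} gives
\begin{equation}
\|\hat y_t(0)\|\le2DRT,\qquad
\|\hat y_t(\Psi)-\hat y_t(\Psi')\|\le2DRT^{3/2}\|\Psi-\Psi'\|.
\label{eq:holder}
\end{equation}
By \eqref{eq:upper}, $\|FV\|\le\sqrt2+\eta\|F\|$. Using \eqref{eq:holder}, \eqref{eq:lower} and
\eqref{eq:eta} in this order,
\[
\|y_t-\hat y_t(FV)\|
\le c\,(1+D)RT^{3/2}\bigl(1+\eta\|F\|\bigr)
\le c\,(1+D)RT^{3/2}\,\eta\|F\|
\le c\,(1+D)R\,\|F\|\,e^{-k/\Lambda}.
\]
This is \eqref{eq:main}. Squaring and averaging gives \eqref{eq:target}, whose first term is
nonnegative. The first inequality of \eqref{eq:two} follows from \eqref{eq:holder},
\eqref{eq:upper} and \eqref{eq:eta}, and the second from \eqref{eq:lower} and \eqref{eq:eta}.
The costs are read off Algorithm~\ref{alg:main} once $F$ is multiplied into the readout.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:small}}
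\label{app:small}

A \emph{discretized lifting at scale $\varepsilon$} \cite[Appendix~B]{galanti} starts from a
finite set $S$ and a map $\pi$ rounding states to $S$. We need only
$\|x_t-\pi(x_t)\|\le\varepsilon$ along the trajectory, which holds for the net of the whole
ball used in \cite{galanti}. Let $A$ be the zero-one matrix of the map $\pi\circ f$ on $S$, and
let $C$ have columns $g(x)$ for $x\in S$. The lifting is \emph{observable} if no nonzero $v$
has $CA^iv=0$ for all $i\ge0$. For a gain $L$, let $\widetilde A=A-LC$ have spectral radius
$\rho<1$ and a diagonalizing basis of optimal condition number $\kappa$. Define
\[
Q(L)=\frac{\max\{1,\log\kappa\}}{1-\rho},\qquad Q_\star=\inf_LQ(L),
\qquad\text{and note that}\qquad
\|\widetilde A^m\|\le\kappa e^{-m(1-\rho)}.
\]

\paragraph{Step 1: $Q_\star$ bounds the size of the net.}
Observability gives $\ker A\cap\ker C=0$, so $\operatorname{rank}A\ge|S|-d_y$. This rank is the
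size of the image of $\pi\circ f$ on $S$. Hence changing at most $d_y$ columns turns $A$ into a
permutation matrix $\Pi$, and $\widetilde A-\Pi$ has rank at most $2d_y$. By telescoping,
$\widetilde A^m-\Pi^m$ has rank at most $2d_ym$. For $m=\lfloor Q(L)\rfloor+1$ we have
$\|\widetilde A^m\|<1$, so this difference is invertible. Taking the infimum over $L$,
\begin{equation}
|S|\le2d_y(Q_\star+1).
\label{eq:net}
\end{equation}
In particular, for this lifting $Q_\star$ grows with the lifted dimension.

\paragraph{Step 2: A periodic readout.}
If $T\le|S|$, the zero readout proves (a), by \eqref{eq:net}. Otherwise two of the states
$x_1,\dots,x_{|S|+1}$, say $x_i$ and $x_{i+q}$, round to the same point and so lie within
$2\varepsilon$ of each other. Since $f$ and $g$ are $1$-Lipschitz,
$\|y_t-y_{t-q}\|\le2\varepsilon$ for all $t>|S|$. Also $q\le|S|\le n$. The readout with $P_q=I$
and all other matrices zero thus has total squared error at most $4|S|R^2+4T\varepsilon^2$.
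With \eqref{eq:net}, this proves (a).

\paragraph{Step 3: Modes of maximal volume.}
Let $r=k/2$, and let $p(\alpha)$ be the row vector $(p_1(\alpha),\dots,p_r(\alpha))$. The
positive block $G_+$ of $G$ has rows $p(\alpha_i)$. Choose $\alpha_1,\dots,\alpha_r\in[0,1]$ to
maximize $|\det G_+|$. The maximum is positive by the argument for (P2), so $F_+=G_+^{-1}$. By
Cramer's rule and maximality, every entry of $p(\alpha)F_+$ lies in $[-1,1]$ for
$\alpha\in[0,1]$. The $p_j$ are orthogonal on $[0,1]$, so integrating the square of entry $i$
gives
\[
\sum_{j=1}^r\sigma_jF_+(j,i)^2\le1,\qquad\text{and hence}\qquad|F_+(j,i)|\le\sigma_j^{-1/2}.
\]
By \eqref{eq:uniform}, each row of $E=V-G\Phi$ has norm at most $T\sqrt{\tau_r}$. Moreover
$\tau_r\le T\sigma_j$ for $j\le r$. So row $j\le r$ of $FV-\Phi=FE$, multiplied by its weight
$\sigma_j^{1/4}$, has norm at most
\[
r\,\sigma_j^{-1/4}\,T\sqrt{\tau_r}
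\le T^{9/4}\tau_r^{1/4}
\le c\,T^{5/2}e^{-9k/(8\Lambda)}
\le c\,T^{-5/2}e^{-k/\Lambda},
\]
where we used \eqref{eq:decay}. The rows of the negative block have the same norms. By
\eqref{eq:predictor}, the two predictions differ by at most $2kDR\sqrt T$ times this bound,
which proves (b). \hfill$\square$

\paragraph{Remark on inputs.}
Part (a) is stated without inputs because \cite{galanti} defines the lifting in that case.
Suppose instead that there is a linear lifting $\zeta_{t+1}=A\zeta_t+Bu_t$ with
$\|y_t-C\zeta_t\|\le\varepsilon$ and $\|\zeta_t\|\le X$. Then the observer of \cite{dogariu}
replaces the periodic readout. Take $n\ge Q(L)(1+\log T)$, so that $\|\widetilde A^n\|\le1/T$,
and unroll $\zeta_{t+1}=\widetilde A\zeta_t+Bu_t+LC\zeta_t$ for $n$ steps. This shows that the
readout $J_i=C\widetilde A^{i-1}B$, $P_i=C\widetilde A^{i-1}L$, $M=N=0$, if $D$-bounded, has
error at most $\|C\|X/T+(1+nD)\varepsilon$ at every $t>n$.

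\end{document}
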